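# Robust k-Median with Many Scenarios: Polynomial Lower Bounds and a Fourth-Root Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In the robust k-median problem, one set of k facilities must serve m explicitly listed client sets in an n-point metric, and the largest of the m costs is minimized. Anthony, Goyal, Gupta and Nagarajan gave an O(log m + log k)-approximation. We ask how far the dependence on m can be removed, and prove two lower bounds on the uniform metric.

Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm has ratio k^{1/8−ε}. Under the same hypothesis, for small constant δ > 0, ratio k^δ is impossible in time exp(k^{1−3δ−O(δ²)})·poly(n,m). Unconditionally, the sum-of-squares strengthening of the natural LP has gap k^{1/4}/polylog k at levels whose size is superpolynomial in the input.

We also give a randomized algorithm for general metrics, with ratio r·k^{o(1)} in time 2^{k/r³}·poly(n,m), and hence ratio k^{1/4+o(1)} in polynomial time. So the coefficient 3 is optimal, and the sum-of-squares gap matches the algorithm. The worst-case polynomial-time exponent remains between 1/8 and 1/4.

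## 1 Introduction

An instance of *robust k-median* consists of an n-point metric (V,d), an integer k, and client sets S₁,…,S_m ⊆ V called *scenarios*. We seek a set F of k facilities that minimizes

max_i Σ_{x∈S_i} d(x,F).

The optimal value is written Opt. The problem is also studied under the name socially fair k-median.

Anthony, Goyal, Gupta and Nagarajan [1] obtained ratio O(log m + log k). As a function of m, the best ratio is now known to be Θ(log m / log log m), assuming NP has no subexponential algorithms [6, 16].

That bound says little when the list is long. A list describing all the ways in which many demands can vary may have exp(k^{Ω(1)}) entries, and then log m is polynomial in k. Handling exponentially many scenarios is raised as a direction in [1]. We study the model most favorable to the algorithm: the whole list is written down, and time polynomial in its length is allowed. Could one then drop the term log m and keep only O(log k)?

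### 1.1 Our Results and Techniques

Our first result rules this out under a standard assumption. *Randomized ETH* states that no bounded-error algorithm decides 3-SAT on N-clause formulas in time 2^{o(N)}.

**Theorem 1.1. (Hardness)** *Assume randomized ETH. Fix an integer Q ≥ 2 and put c = 3 + 1/(Q−1). Fix 0 < δ < 1/(2Q+c) and ε > 0. Then robust k-median on the uniform metric has no k^δ-approximation running in time 2^{k^{1−cδ−ε}}·poly(n,m).*

Taking Q = 2 excludes ratio k^{1/8−ε} in polynomial time. For small δ, taking Q = ⌊1/(2δ)⌋ − 3 and ε = δ² gives the time exponent 1 − 3δ − O(δ²).

The second result needs no hypothesis. It concerns the sum-of-squares (SoS) hierarchy applied to the LP in [1, Appendix A].

**Theorem 1.2. (Integrality Gap)** *Let n and q be powers of two, with n sufficiently large and log⁶ n ≤ q ≤ n^{1/4}/log n. There is an instance on the n-point uniform metric, with k = n − n/q and m ≤ 2^q, on which SoS of degree Ω(k/q³) has gap Ω(q/log⁵ k).*

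For the largest q, the gap is Ω(k^{1/4}/log⁶ k). The degree is then Ω(log m · log⁴ k), so the semidefinite program has size superpolynomial in the input.

The cube appears in both theorems. Our last result shows that it is the right power.

**Theorem 1.3. (Algorithm)** *For every r ≥ 1, robust k-median on general metrics has a randomized r·2^{O(√log k)}-approximation running in time 2^{k/r³}·poly(n,m). It also has a randomized polynomial-time k^{1/4+o(1)}-approximation, for any m.*

Under randomized ETH, the best time exponent for ratio k^δ is therefore 1 − 3δ ± O(δ²) as δ → 0. The polynomial-time exponent 1/4 is matched only by the SoS gap. We do not prove worst-case hardness beyond exponent 1/8.

Both lower bounds cover the points by *views*, each allowing only a few patterns of closed facilities. A solution within factor r of the intended cost yields a list of about r patterns per view. The task is to show that no such lists fit together.

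In the reduction, each clause is copied into about r views. Each view has about r closed points per variable, and about one point in r is closed. These three factors give the cube. The main step is an agreement lemma showing that about r copies suffice against lists of length about r.

The algorithm rests on the converse phenomenon. If closing random facilities fails, then there are regions in which a few guesses locate the optimal closures within a 1/r fraction of the points.

On the uniform metric, the k-tree objective of [1] equals the k-median objective. So do the capacitated objective with capacity n and the fault-tolerant objective with unit requirements. Theorem 1.1 therefore holds for the robust versions of all three applications in [1].

**Roadmap.** Section 2 turns views into scenarios. Sections 3 and 4 use this to prove Theorems 1.1 and 1.2. Section 5 gives the algorithm, first for a packing problem that includes the uniform metric and then for general metrics.

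### 1.2 Other Related Work

Bansal et al. [3] proved polylogarithmic hardness for robust k-median. Bhattacharya et al. [6] raised it to Ω(log m / log log m). Their reduction uses N^{O(r)} points to get gap r from a formula of size N, and gives no bound polynomial in k. We know of no earlier hardness factor polynomial in k for this problem.

Makarychev and Vakilian [16] achieve ratio O(log m / log log m). They also show that their strengthened LP has gap ⌊√k⌋, which Theorem 1.3 beats. Goyal and Jaiswal [14] obtain a constant ratio in time that is fixed-parameter in k. Chlamtáč, Makarychev and Vakilian [10] derive polynomial hardness for other cascaded norms from conjectures about Min k-Union. That range of norms includes stochastic k-center but not robust k-median.

We use several ideas from elsewhere.

- Trade-offs between time and ratio of this kind are known for independent set [8].
- Our scenarios generalize the clique constraints of Chekuri and Khanna [9].
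- Random clause subsets analyzed by an agreement theorem come from Dinur and Manurangsi [13]. We need a different agreement theorem, since our subsets have polynomially small density and carry lists.
- Its proof exposes a random subset of an expander in rounds, as in [7], and uses the square-root potential of evolving sets [17].
- SoS gaps from codes follow [19, 5], and we apply the main theorem of Kothari et al. [15].
- The algorithm uses fingerprints and containers [2, 18], and the projection argument of [11, 1].

## 2 A General Framework for Lower Bounds

Logarithms are to base two. We use the following Chernoff bound, for Y hypergeometric or a sum of independent indicators:

(2.1)  Pr[Y ≥ y] ≤ 2^{−y} whenever y ≥ 6·E[Y].

On the uniform metric, a solution is described by its set H of h = n − k *closed* points. Its cost is cost(H) = max_i |S_i ∩ H|.

Let r and t be positive integers. A *view system* consists of sets V₁,…,V_B ⊆ V. Each view V_i comes with a family of at most 2^t subsets of V_i, called its *patterns*. The associated instance has as scenarios, for each i,

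> all S ⊆ V_i with |S| = rt that meet every pattern of view i in at most t points.

There are at most B·n^{rt} scenarios, and they can be listed in time poly(B, n^{rt}).

A *choice of L-lists* selects at most L patterns in each view. It *covers* a point v if every view containing v has a selected pattern containing v.

**Lemma 2.1.** *Let H ⊆ V and L ≥ ⌈6r ln n⌉.*

*(a) If every H ∩ V_i is contained in a pattern of view i, then cost(H) ≤ t.*

*(b) If cost(H) < rt, then some choice of L-lists covers at least |H| − Brt points.*

*Proof.* Part (a) is immediate.

For (b), consider Y ⊆ H ∩ V_i with |Y| ≥ rt. We claim that some pattern contains more than |Y|/(6r) points of Y. Otherwise, a random rt-subset S of Y meets a given pattern in t or more points with probability at most

C(rt,t)·(6r)^{−t} ≤ (e/6)^t < 2^{−t}.

Some such S is then a scenario. It lies inside H, contradicting cost(H) < rt.

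Start with Y = H ∩ V_i, and repeatedly select such a pattern and remove it from Y. After at most L selections, fewer than rt points remain. Doing this in every view leaves at most Brt points of H uncovered. ∎

## 3 Hardness of Robust k-Median

We use the quasi-linear PCP theorem [4, 12]. There is a constant γ > 0 and a polynomial-time map from N₀-clause 3-CNF formulas to 3-CNF formulas with N ≤ N₀·polylog N₀ clauses, with the following property. Satisfiable formulas remain satisfiable. Unsatisfiable formulas become *far from satisfiable*, meaning that every assignment violates at least γN clauses.

### 3.1 The Reduction

Fix Q ≥ 2 and 0 < σ < 1/(2Q), and let N be large. Put Λ = ⌈2^{√log N}⌉. This is N^{o(1)}, but exceeds every fixed power of log N. Define

r = ⌈N^σ⌉,  L = rΛ,  D = rΛ²,  B = r²Λ³,

t = ⌈6QN/(rΛ)⌉,  q = ⌈100·L^{Q/(Q−1)}⌉,  h = 6BLt,  n = 2qh.

With k = n − h and c = 3 + 1/(Q−1), we have

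(3.1)  B^Q ≤ N,  L ≥ ⌈6r ln n⌉,  rt = O(N/Λ),  k = N^{1+cσ+o(1)}.

> **Reduction from Gap 3-SAT**
>
> 1. Each clause C draws D independent uniform (Q−1)-subsets of [B]. Let R_C be their union.
> 2. View i receives the clauses C with i ∈ R_C. Let X_i be the set of their variables. A *local assignment* of view i is an assignment to X_i satisfying these clauses. Abort if some |X_i| exceeds t.
> 3. For a Q-subset e of [B], put X_e = ⋂_{i∈e} X_i.
> 4. Create n points. Independently, each point v draws a uniform Q-subset e(v), and then a set P_v that contains each assignment to X_{e(v)} independently with probability 1/q.
> 5. Let V_i = {v : i ∈ e(v)}. Each local assignment a of view i gives the pattern consisting of those v ∈ V_i for which the restriction of a to X_{e(v)} lies in P_v.
> 6. Output the instance associated with this view system.

A view receives each clause independently with probability at most QD/B = Q/(rΛ). By a Chernoff bound, with probability 1 − o(1) every view receives at most 2QN/(rΛ) clauses, and the reduction does not abort. By (3.1), its running time and output size are 2^{O(N log N/Λ)}.

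### 3.2 An Agreement Lemma for Lists

From now on, lists consist of local assignments, one representing each selected pattern. Put K = C(B,Q).

A *collision* is a pair (e,z), where e is a Q-subset and z is an assignment to X_e, such that two different views in e each list an assignment restricting to z.

**Lemma 3.1.** *Suppose the formula is far from satisfiable. With probability 1 − o(1) over Step 1, every choice of L-lists has fewer than K/100 collisions.*

*Proof.* Put M = ⌈K/100⌉. Call i the *type* of a vertex (i,a) ∈ [B]×[L]. A *diagram* is a multigraph on [B]×[L] with M labelled edges, subject to three conditions:

- the two ends of each edge have different types;
- each label is a Q-subset containing the types of both ends;
- edges sharing a vertex have different labels.

Since K ≤ N and BL ≤ N, there are at most (K(BL)²)^M ≤ 2^{3N log N} diagrams.

Lists with M collisions give a diagram. Let (i,a) stand for the a-th assignment listed by view i. For each of M collisions (e,z), join two assignments witnessing it by an edge labelled e. The third condition holds because an assignment has only one restriction to X_e.

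We will show that, in every diagram, most clauses connect an expanding piece.

*An expanding piece.* The volume of a vertex set is the sum of its degrees. Put φ = 1/(4 log(2M)). Each diagram contains a connected subgraph G with at least one edge such that:

- every degree in G is at least M/(4BL);
- every cut of G has at least φ times as many edges as the volume of its smaller side.

To find G, repeatedly delete either a vertex violating the first condition, or the edges of a cut violating the second condition within a component. Vertex deletions remove fewer than M/4 edges. For a cut deletion, charge φ to each edge-end on the side of smaller volume. An edge-end is charged at most log(2M) times, because the volume of its component halves each time. So cuts remove at most M/2 edges, and some component retains an edge.

Fix one such G for each diagram, independently of Step 1. Call a clause C *good* for G if G has a vertex u_C with the following properties:

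- the type of u_C lies in R_C;
- every vertex w of G is joined to u_C by a walk all of whose labels are contained in R_C ∪ {type(w)}.

**Claim 1.** *For fixed G, each clause fails to be good with probability at most 2^{−log² N}.*

*Proof of Claim 1.* We run J = ⌈log⁶ N⌉ rounds. Each round has an infinite sequence of independent uniform (Q−1)-subsets. The first ⌊D/J⌋ sets of each round are taken from those drawn by C, using different draws in different rounds.

In a round, a vertex w of type i finds the first set Z such that Z ∪ {i} labels an edge at w. It *looks at* the other end of that edge. The labels at w are distinct, so this edge is uniform among the edges at w.

Each set in the sequence works for w with probability at least

(M/(4BL)) / C(B,Q−1) ≥ 1/(800QL).

Recall that D = LΛ. So, except with probability NJ·exp(−Ω(Λ/J)), every set used by any vertex in any round was drawn by C. Call this event 𝓔.

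Initially each vertex has its own name as its color. In each round, every color tosses a fair coin. Simultaneously, each vertex adopts the color of the vertex it looks at, provided its own color shows tails and the other color shows heads.

Condition on the coloring before a round, and fix a color. Let p be the fraction of the total volume that has this color, and put μ = min(p, 1−p). Let β be the number of edges leaving the color class, divided by the total volume. Then φμ ≤ β ≤ μ.

If this color shows heads, its expected new fraction is p + β/2. If it shows tails, the expectation is p − β/2. Only linearity of expectation is used here, so correlations between vertices do not matter.

The function g(p) = √min(p, 1−p) is concave. By Jensen's inequality, the new fraction p′ satisfies

E[g(p′)] ≤ ½·(√(μ+β/2) + √(μ−β/2)) ≤ (1 − φ²/32)·g(p).

The last step uses ½(√(1+x) + √(1−x)) ≤ 1 − x²/8.

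The sum of g over all colors starts at most N. It is at least 1/N whenever two colors survive. By Markov's inequality, two colors survive all J rounds with probability at most N²·exp(−Jφ²/32). This probability and that of 𝓔 failing add up to less than 2^{−log² N}.

Now assume 𝓔. We show by induction that if w has color u ≠ w, then type(u) ∈ R_C and w is joined to u by a walk with labels inside R_C ∪ {type(w)}.

Suppose w adopts color u from w′. The edge between them has label Z ∪ {type(w)} with Z ⊆ R_C, and type(w′) ∈ Z. If w′ = u, we are done. Otherwise, the walk from w′ to u has all its labels inside R_C, and we prepend this edge.

G has at least two vertices. So if only one color u survives, C is good with u_C = u. ∎

Clauses draw their sets independently. For a fixed diagram, at least γN clauses fail to be good with probability at most 2^N·2^{−γN log² N}. By a union bound, with probability 1 − o(1), every diagram has more than (1−γ)N good clauses.

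Suppose this holds, and some lists have M collisions. Take their diagram and its subgraph G.

Let C and C′ be good clauses sharing a variable x. There is a walk from u_{C′} to u_C whose labels lie inside R_C ∪ R_{C′}. Every view in that union contains x, so x ∈ X_e for each label e on the walk. The assignments at the ends of an edge labelled e agree on X_e. Hence u_C and u_{C′} give x the same value.

We can therefore define one assignment that agrees with u_C on the variables of C, for every good C. It satisfies C, because u_C is a local assignment of a view that received C. This assignment violates fewer than γN clauses, a contradiction. ∎

### 3.3 Completeness and Soundness

**Lemma 3.2.** *If the formula is satisfiable, then Opt ≤ t with probability 1 − o(1). If it is far from satisfiable, then Opt ≥ rt with probability 1 − o(1).*

*Proof.* Fix a satisfying assignment. The number of points v whose set P_v contains its restriction is binomial with mean n/q = 2h. With probability 1 − o(1), there are at least h such points. Closing h of them costs at most t, by Lemma 2.1(a).

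For the second statement, fix an outcome of Step 1 that does not abort and satisfies the conclusion of Lemma 3.1. Fix a choice of L-lists.

If v is covered, then each of the Q views in e(v) lists an assignment whose restriction lies in P_v. There are two possibilities.

- Two of these restrictions coincide. Then z ∈ P_v for some collision (e(v),z). This has probability at most (K/100)/(Kq) = 1/(100q).
- The Q restrictions are distinct. This has probability at most L^Q·q^{−Q} ≤ 1/(100q).

Points are independent, and the expected number covered is at most n/(50q) = h/25. By (2.1), at least h/2 are covered with probability at most 2^{−h/2} = 2^{−3BLt}.

There are at most (2^t+1)^{BL} ≤ 2^{2BLt} choices of lists. So, with probability 1 − o(1), none covers h/2 points. Since h − Brt ≥ h/2, Lemma 2.1(b) gives Opt ≥ rt. ∎

*Proof of Theorem 1.1.* Choose δ′ with δ < δ′ < min{δ + ε/(2c), 1/(2Q+c)}. Put σ = δ′/(1−cδ′), which is less than 1/(2Q). By (3.1),

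N = k^{1−cδ′+o(1)} and r = k^{δ′+o(1)}.

Thus k^δ < r for large N, and by Lemma 3.2 a k^δ-approximation distinguishes the two cases.

Moreover, k^{1−cδ−ε} ≤ N^{1−Ω(1)}. The reduction and the supposed algorithm together take time 2^{O(N log N/Λ)} = 2^{o(N₀)}. This contradicts randomized ETH. ∎

## 4 An Integrality Gap for Sum-of-Squares

Let x_v indicate that v is closed. The integer program behind [1, Appendix A] has the constraints

x_v² = x_v,  Σ_v x_v = h,  z − Σ_{v∈S} x_v ≥ 0 for every scenario S.

A *pseudo-expectation* of degree Δ is a linear functional Ẽ on polynomials of degree at most Δ, with Ẽ[1] = 1 and Ẽ[p²] ≥ 0. It satisfies f = 0 if Ẽ[fp] = 0, and satisfies f ≥ 0 if Ẽ[fp²] ≥ 0. Here p ranges over all polynomials for which the expression has degree at most Δ. The degree-Δ SoS value is the least z for which some pseudo-expectation satisfies all the constraints.

We use the following case of the main theorem of Kothari, Mori, O'Donnell and Witmer. Their framework [15, Section 2] allows any alphabet and a different distribution on each constraint.

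**Theorem 4.1. (Kothari et al. [15])** *There is an absolute constant κ > 0 for which the following holds. Take h variables over a finite alphabet, and constraints with arities between τ ≥ 3 and q. Each constraint carries a (τ−1)-wise uniform distribution on assignments to its variables. Let 2q ≤ s ≤ h/2. Suppose every set W of at most 2s constraints satisfies*

(4.1)  Σ_y max(deg_W(y) − 1, 0) ≤ (τ−1)|W|/2,

*where deg_W(y) counts the constraints of W containing variable y. Then there is a pseudo-expectation of degree ⌊κs⌋, in the Boolean indicators of variable–value pairs, satisfying these identities: each variable takes exactly one value, and each constraint receives an assignment in the support of its distribution.*

*Proof of Theorem 1.2.* Put ℓ = log n, and define

h = n/q,  b = 2h/q,  B = ℓb,  s = 2n/q³,

τ = 5ℓ²,  t = 5ℓ³,  r = ⌊q/(480ℓ⁵)⌋,  L = 6rℓ.

*The instance.* Take h variables over the field F_q. The points are the variable–value pairs, so V = [h]×F_q.

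Divide B views into ℓ classes of b views. Each variable independently joins one uniform view in each class. The set V_i consists of all points whose variable has joined view i. With probability 1 − o(1), every view has between q/4 and q variables.

In view i, give the variables y distinct evaluation points ξ_{i,y} ∈ F_q. Also choose independent uniform permutations π_{i,y} of F_q. Each polynomial f over F_q of degree less than τ gives the pattern

{ (y, π_{i,y}(f(ξ_{i,y}))) : y in view i }.

There are q^τ ≤ 2^t patterns. Take the associated instance. It has m ≤ B·n^{rt} ≤ 2^q scenarios.

*The integral optimum.* Condition on which views the variables join, and fix lists of at most L polynomials per view.

For a variable y in view i, the listed patterns give y a uniformly random set of values, of some fixed size at most L. This set contains j specified values with probability at most (L/q)^j ≤ 2^{−j}. These sets are independent over the pairs (i,y).

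Every point lies in ℓ views, so h/2 specified points are all covered with probability at most 2^{−ℓh/2}. There are at most (2eq)^{h/2} sets of h/2 points. The lists therefore cover h/2 points with probability at most (2eq/n)^{h/2} ≤ 2^{−h/2}.

By the choice of r, there are at most 2^{2BLt} ≤ 2^{h/4} choices of lists. With probability 1 − o(1), none covers h/2 points. Since Brt ≤ h/2, Lemma 2.1(b) gives Opt ≥ rt.

*The SoS value.* Regard each view as a constraint carrying the uniform distribution on its patterns. By polynomial interpolation, this distribution is τ-wise uniform.

Fix a set W of w ≤ 2s = b²/h views. A variable lies in two or more of them with probability at most w²/b². So the expected number of such variables is at most w. By (2.1), their number reaches 2wℓ with probability at most n^{−2w}.

There are at most n^w such sets W. A union bound shows that, with probability 1 − o(1), the left side of (4.1) is at most 2ℓ²|W| for all of them. So (4.1) holds.

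Theorem 4.1 now gives a pseudo-expectation of degree ⌊κs⌋. It satisfies Σ_v x_v = h, because each variable takes one value.

Let S be a scenario from view i. Summing over the patterns A of that view, define

p_S = Σ_A √(t − |S∩A|) · Π_{v∈A} x_v.

This polynomial has degree at most q. Modulo the identities of Theorem 4.1 on the variables of view i, we have p_S² = t − Σ_{v∈S} x_v. Therefore

Ẽ[(t − Σ_{v∈S} x_v)·p²] = Ẽ[(p_S·p)²] ≥ 0

whenever 2·deg p + 2q ≤ ⌊κs⌋.

Since q = o(s), the SoS value at degree Ω(s) = Ω(k/q³) is at most t. The gap is at least r = Ω(q/log⁵ k). ∎

## 5 An Algorithm for Robust k-Median

### 5.1 A Warm Up: Packing and the Uniform Metric

We are given a ground set U of size at most n, and m constraints (S,t), where S ⊆ U and t is a positive integer. Define

load(H) = max_{(S,t)} |H∩S|/t.

A set is *feasible* if its load is at most 1. We are promised a feasible set H* of a given size h, and want a set of size h with small load. The uniform metric is the case in which every t equals Opt. Put ℓ = 1 + log n, and assume r ≥ 4ℓ.

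Fix a nonempty X ⊆ U and an integer t ≥ 1. We define the *live* subsets T ⊆ X of size at most t+1 by downward induction:

- A set of size t+1 is live if it is feasible.
- A smaller set T is live if the set E(T) = {v ∈ X∖T : T∪{v} is live} has size at least |X|/r.

Call X *t-tight* if the empty set is not live.

**Lemma 5.1.** *(a) If X is t-tight, then for each feasible I there is T ⊆ X with |T| ≤ t, |E(T)| < |X|/r and I∩X ⊆ T ∪ E(T).*

*(b) If X is not t-tight, then for each constraint (S,t) there is T ⊆ X with |T| ≤ t, |E(T)| ≥ |X|/r and S ∩ E(T) = ∅.*

*Proof.* For (a), take a maximal non-live T ⊆ I∩X of size at most t+1. Subsets of I are feasible, so |T| ≤ t. Since T is not live, |E(T)| < |X|/r. By maximality, every other element of I∩X lies in E(T).

For (b), take a maximal live T ⊆ S∩X. No feasible set has t+1 elements of S, so |T| ≤ t. Since T is live, |E(T)| ≥ |X|/r. By maximality, E(T) misses S. ∎

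Put t₀ = ⌊(log m)/ℓ⌋. Then (n+1)^{t₀} ≤ m, so for t ≤ t₀ all live sets can be computed in time poly(n,m).

**Lemma 5.2.** *In expected time n^{O(n/r³)}·poly(n,m), one can find H with 1 ≤ |H| ≤ h and load(H) = O(rℓ²)·|H|/h.*

*Proof.* If h < n/r², find a feasible set of size ⌈h/r⌉ by exhaustive search. Otherwise run the following procedure. Relative to the current set W, call X ⊆ W *t-large* if |X| ≥ rt|W|/h.

> **Peeling Procedure.** Set W = U. While |W| ≥ h/2, do the following.
>
> 1. If S∩W is t-large for some constraint (S,t), delete S∩W from W and begin the next iteration.
> 2. For each constraint (S,t) with t ≤ t₀, run a *descent*: start from X = W, and while X is t-large and not t-tight, replace X by X∖E(T) using Lemma 5.1(b). If some descent stops at a set X that is t-large and t-tight, *record* (X,t), delete X from W, and begin the next iteration.
> 3. Otherwise, return a uniform ⌈h/2⌉-subset of W.

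*Case 1: Step 3 is reached.* For each constraint (S,t), the set S∩W lies in a set X that is not t-large. For t ≤ t₀, this is the end of its descent. For t > t₀, take X = S∩W. The random subset meets X in at most rt points in expectation.

We count the possible sets X for each t. A descent has at most rℓ steps, since each removes at least a 1/r fraction. Its end is determined by t and the sets T used. So for t ≤ t₀ there are at most 2^{2rtℓ²} possibilities. For t > t₀ there are at most m ≤ 2^{tℓ}.

By (2.1) and a union bound over all t and X, the load is at most 6rℓ² with probability at least 1/2. Resample until this happens.

*Case 2: the loop ends with |W| < h/2.* Give each deleted set X the weight ω(X) = |X|/|W|, with W taken just before the deletion. The weights sum to at most 1 + 1/2 + … + 1/n ≤ ℓ. Since X was t-large, its parameter t satisfies

(5.1)  t ≤ h·ω(X)/r.

A set deleted in Step 1 holds at most t points of H*. So all such sets together hold at most hℓ/r ≤ h/4 of them. The recorded sets therefore hold at least h/4 points of H*.

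Sort the recorded sets by decreasing |H*∩X|/ω(X). Put β = n/(r²h), which is at most 1. Take the shortest prefix of weight at least β, or all the sets if there is none. Let ω be the larger of β and the weight taken. The chosen sets contain

h′ ≥ ωh/(4ℓ)

points of H*.

Apply Lemma 5.1(a) to H* in each chosen set, and let Y be the union of the resulting sets T ∪ E(T). Then Y contains these h′ points. By (5.1), |Y| ≤ 2nω/r.

Also by (5.1), the parameters t of all chosen sets but the last sum to at most hβ/r = n/r³. So there are at most n/r³ + 1 chosen sets, and their sets T have at most n/r³ + t₀ elements in total. The recorded sets are disjoint, so we can enumerate all candidates for (Y,h′) within the stated time.

For the correct candidate, linear programming finds x ∈ [0,1]^Y of total value h′ that satisfies all the constraints. At least h′/2 coordinates are at least h′/(2|Y|). Let H consist of ⌈h′/2⌉ of these. Then load(H) ≤ 2|Y|/h′, so

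load(H)/|H| ≤ 4|Y|/h′² ≤ 128ℓ²n/(rωh²) ≤ 128ℓ²r/h.

Return the candidate with the smallest ratio load(H)/|H|. ∎

**Corollary 5.3.** *Within the same time bound, one can find a set of size h with load O(rℓ³).*

*Proof.* Apply Lemma 5.2, remove H from U, reduce h by |H|, and repeat. The promise persists, since H*∖H is feasible. Load is subadditive, and the successive ratios |H|/h sum to at most ℓ. ∎

### 5.2 Extension to General Metrics

*Proof of Theorem 1.3.* We may assume that k exceeds a large constant, since otherwise exhaustive search suffices.

By [16, Theorem 3], we can find in polynomial time a set F₀ of at most 2k facilities with cost O(Opt). Move each client to its nearest point of F₀, keeping multiplicities. This changes the cost of every solution by O(Opt).

Let F* be optimal for the moved instance, with value Opt′ = O(Opt). The case Opt′ = 0 is trivial. Otherwise guess Γ ∈ [Opt′, 2·Opt′]. Polynomially many guesses suffice, and runs exceeding the time bound are stopped.

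Start with F = F₀, and proceed in rounds while h = |F| − k is positive.

*Finding candidates.* For x ∈ F₀, let f(x) and s(x) be its nearest and second-nearest points in F. Put g(x) = d(x,s(x)) − d(x,f(x)). Let a_i(v) be the sum of g(x) over the clients x of scenario i with f(x) = v.

As in [11] and [1, Lemma 2.3], let P contain a nearest point of F to each point of F*. The triangle inequality gives d(x,P) ≤ d(x,F) + 2d(x,F*). Hence g(x) ≤ 2d(x,F*) whenever f(x) ∉ P. So any h points of F∖P form a set H* with Σ_{v∈H*} a_i(v) ≤ 2Γ for every i.

Let U consist of the points v ∈ F with a_i(v) ≤ 2Γ for all i. For each i and each power of two t with 1 ≤ t ≤ 4k, impose the constraint

( {v ∈ U : a_i(v) ≥ 2Γ/t}, t ).

Then H* is feasible. Conversely, let H have load at most ρ, where ρ ≥ 1. Group its points by the least t whose constraint for scenario i contains them. Each group contributes at most 4ρΓ to Σ_{v∈H} a_i(v). The points in no group contribute at most 2Γ.

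Apply Corollary 5.3 with n = 2k, and with r multiplied by a sufficiently large multiple of log k. In expected time 2^{k/r³}·poly(k,m), we obtain H of size h such that

(5.2)  Σ_{v∈H} a_i(v) ≤ r·polylog(k)·Γ for every i.

*Closing facilities.* Mark each point of H independently with probability p = 2^{−√log k}. Close a marked point if its nearest other point of F is unmarked.

Each point of H closes with probability at least p/2. So after J = ⌈(2/p)·ln(10k)⌉ rounds, we have h = 0 with probability at least 9/10.

*The cost.* In one round, the distance d(x,F) changes as follows.

- If f(x) stays open, it does not change.
- If f(x) closes and s(x) stays open, it grows by g(x).
- If both close, the nearest other point to f(x) stays open. That point is within d(f(x),s(x)) ≤ 2d(x,F) + g(x) of f(x). So the new distance is at most 3d(x,F) + g(x).

Given the past, the third case has probability at most p². Put b = ⌈4√log k⌉. For a fixed x, the third case occurs b or more times with probability at most

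(Jp²)^b ≤ p^{b/2} ≤ k^{−2}.

So with probability 1 − o(1), this happens for no x ∈ F₀.

Every client starts at distance zero. Its final distance is then at most 3^b times the sum of g(x) over the rounds in which f(x) closed. By (5.2), every scenario costs at most

3^b·J·r·polylog(k)·Γ = r·2^{O(√log k)}·Opt.

This proves the first statement.

For the second, if log m ≤ k^{1/4}, use the O(log m + log k)-approximation of [1]. Otherwise take r = k^{1/4}. Then 2^{k/r³} ≤ m, so the running time is polynomial. ∎

## References

[1] B. Anthony, V. Goyal, A. Gupta, V. Nagarajan. A plant location guide for the unsure. SODA 2008. Journal version: Math. Oper. Res. 35 (2010), 79–101. Numbered statements refer to the conference version.

[2] J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. J. Amer. Math. Soc., 2015.

[3] N. Bansal, R. Khandekar, J. Könemann, V. Nagarajan, B. Peis. On generalizations of network design problems with degree bounds. arXiv:1003.2977.

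[4] E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. SIAM J. Comput., 2008.

[5] A. Bhaskara, M. Charikar, V. Guruswami, A. Vijayaraghavan, Y. Zhou. Polynomial integrality gaps for strong SDP relaxations of Densest k-subgraph. SODA 2012.

[6] S. Bhattacharya, P. Chalermsook, K. Mehlhorn, A. Neumann. New approximability results for the robust k-median problem. arXiv:1309.4602.

[7] M. Bucić, R. Montgomery. Towards the Erdős–Gallai cycle decomposition conjecture. STOC 2023.

[8] P. Chalermsook, B. Laekhanukit, D. Nanongkai. Independent set, induced matching, and pricing: connections and tight (subexponential time) approximation hardnesses. FOCS 2013.

[9] C. Chekuri, S. Khanna. On multidimensional packing problems. SIAM J. Comput., 2004.

[10] E. Chlamtáč, Y. Makarychev, A. Vakilian. Approximating fair clustering with cascaded norm objectives. arXiv:2111.04804.

[11] M. Chrobak, C. Kenyon, N. Young. The reverse greedy algorithm for the metric k-median problem. arXiv:cs/0504104.

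[12] I. Dinur. The PCP theorem by gap amplification. J. ACM, 2007.

[13] I. Dinur, P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. arXiv:1805.03867.

[14] D. Goyal, R. Jaiswal. Tight FPT approximation for socially fair clustering. arXiv:2106.06755.

[15] P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC 2017; arXiv:1701.04521.

[16] Y. Makarychev, A. Vakilian. Approximation algorithms for socially fair clustering. COLT 2021; arXiv:2103.02512.

[17] B. Morris, Y. Peres. Evolving sets, mixing and heat kernel bounds. Probab. Theory Related Fields, 2005.

[18] D. Saxton, A. Thomason. Hypergraph containers. Invent. Math., 2015.

[19] M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. STOC 2009.
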